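\documentclass[runningheads]{llncs}
\usepackage{latexsym,amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Si}{\mathbin{\mathbf{S}}}
\newcommand{\Un}{\mathbin{\mathbf{U}}}
\newcommand{\Nx}{\mathbf{N}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Dm}{\Diamond}
\newcommand{\fm}[1]{\mathit{#1}}

\begin{document}

\title{Continuous Non-Transitive Temporal Logic, Algorithms for Admissibility without Next, Undecidability with Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Admissibility in Continuous Non-Transitive Temporal Logic}
\institute{}
\maketitle

\begin{abstract}
We study non-transitive temporal logic over the real line, where the strict operation Since looks back less than one unit of time. The language may be directed to the past or to both past and future, it may also contain the unbounded versions of its operations, and valuations may be arbitrary or finitely variable. We prove that in all eight resulting logics {\bf admissibility of rules without coefficients is decidable}. This carries out the extension to continuous time proposed by Rybakov, and it covers metric interval temporal logic with integer endpoints. With three coefficients, unifiability and admissibility are {\bf undecidable} in all eight logics. If the exact unit shift Next is added to the bounded languages, the logics remain decidable, but admissibility is undecidable even without coefficients.
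\end{abstract}

\noindent{\bf Keywords:} non-transitive temporal logic, continuous time, admissible rules, unification, coefficients, deciding algorithms

\section{Introduction}

Temporal logic has two traditional pictures of time. In one, time is a sequence of steps, as in the run of a program; this leads to the linear temporal logic LTL. In the other, time is the real line; this leads to the logic of Since and Until \cite{kamp,bg} and to real-time logics such as the metric interval temporal logic MITL \cite{afh,hr}. In either picture an observer may have access only to a recent stretch of the past, and then accessibility is not transitive.

The admissibility problem asks whether a logic is closed under a given inference rule. Rybakov solved it for intuitionistic logic \cite{ry84} and later for LTL \cite{ry08}. Ghilardi connected it with unification \cite{ghi}, Je\v{r}\'abek determined its complexity for the standard transitive logics \cite{jer}, and unification in LTL was studied in \cite{br}. A decidable logic need not have decidable admissibility (cf. Chagrov \cite{cha}, Wolter and Zakharyaschev \cite{wz}, and the recent note of Pawlowski on the modal logic K \cite{paw}).

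In \cite{ry14} Rybakov introduced linear non-transitive logics directed to the past and used the bounded operation Since to model knowledge. The main result stated there is decidability of admissibility for discrete time with a uniform bound on memory. Its list of open problems asks for an extension to continuous time, directed to the past or to both past and future, and raises the question of rules with coefficients. Continuous time is listed again in \cite{ry15}. Satisfiability for the continuous logics is well understood \cite{hr,lww}, but we know of no earlier result on their admissible rules.

Our paper treats continuous time with a uniform bound. For the eight logics of Definition~\ref{d:logics}, none of which contains Next, we prove the following.
\begin{itemize}
\item Admissibility without coefficients is decidable (Theorem~\ref{t:main}).
\item Unifiability and admissibility with three coefficients are undecidable (Theorem~\ref{t:coef}).
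\item Adding Next to any of the four bounded logics gives a decidable logic whose admissibility without coefficients is undecidable (Theorem~\ref{t:next}).
\end{itemize}

The hardest case of the first result is the one closest to \cite{ry14}, with past operations only and arbitrary valuations. A substitution then acts as a causal transformer of valuations. It cannot create a dense or accumulating pattern, so it must copy such a pattern from its input. It must also keep the premise true if the input stops cooperating, which may happen at a limit of infinitely many correct steps. We find the exact conditions under which this is possible and show that they are decidable.

The closest earlier work concerns synthesis. Existence of a definable causal operator meeting a specification is decidable for finitely variable signals without metric (Rabinovich and Fattal \cite{rf}), and with metric on bounded time intervals (Jenkins et al.\ \cite{jorw}). Synthesis over timed words is undecidable for future MITL specifications (Brihaye et al.\ \cite{bri}) and for nondeterministic timed automata (Clemente et al.\ \cite{clp}). In Theorem~\ref{t:coef} the specification is only an invariant about the bounded past, and undecidability comes from requiring the solution to be a formula.

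\section{Necessary preliminaries}

The atoms of a language are {\em variables} and {\em coefficients}. A substitution $\sigma$ replaces variables by formulas and leaves coefficients fixed. It {\em unifies} $\varphi$ in a logic $L$ if $\sigma\varphi\in L$. A rule $\varphi/\psi$ is {\em admissible} if every unifier of $\varphi$ unifies $\psi$. Several premises are replaced by their conjunction. Rules have no coefficients unless we say otherwise.

A {\em word} is a map from a nonempty open real interval to a finite alphabet. Its {\em left limit set} at $t$ consists of the letters that occur in every interval $(s,t)$. Right limit sets are defined dually. Here $t$ may be an end of the domain.

{\em Regular words} are generated, up to order isomorphism, from constant words by the following operations, where $u,u'$ are regular words and $b,b'$ are letters:
\begin{itemize}
\item the concatenation $ubu'$;
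\item the iterations $ubub\cdots$ and $\cdots bubu$;
\item the shuffle of a finite list of blocks, each of the form $b$ or $bub'$. This is a word divided into convex pieces, densely ordered with no first or last one, such that each piece is a copy of a listed block and every listed block occurs between any two pieces.
\end{itemize}
We use the real version of the theorem of L\"auchli and Leonard \cite{ll}; see \cite{bg}, or \cite{fmr} together with Kamp's theorem \cite{kamp}.

\begin{theorem}\label{t:ll}
A first-order sentence with $<$ and unary predicates for letters that is true in some word is true in a regular word.
\end{theorem}

Fix an expression for a regular word. We {\em colour} each point by the leaf of the expression from which it comes. Different leaves give different colours, even if they carry the same letter.

\begin{lemma}\label{l:leaf}
Let $X$ be a nonempty set of colours. Suppose that for all $c,c'\in X$ there are points $s<s'$ of colours $c,c'$ with only colours from $X$ between them. Then $X$ is a limit set of the coloured word.
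\end{lemma}

\begin{proof}
Let $E$ be the smallest subexpression that denotes a word and whose leaves include $X$. The copies of $E$ are disjoint open intervals, so each interval $[s,s']$ from the hypothesis lies in one copy. If $E$ is constant, we are done.

If $E=ubu'$, take $c=c'=b$ when $b\in X$, and otherwise take $c$ from $u'$ and $c'$ from $u$. Both choices contradict the hypothesis.

If $E$ is an iteration, then $b\in X$ by minimality, and two points of colour $b$ enclose a copy of $u$. If $E$ is a shuffle, then $X$ contains a colour that occurs at most once in each piece, or colours from two different blocks. We thus get $s,s'$ in different pieces. In both cases $X$ consists of all colours of $E$, and this is the limit set at an end of a copy of $E$. \qed
\end{proof}

\section{Possible-worlds models with continuous non-transitive time}

The worlds are the real numbers, and a valuation assigns a subset of $\RR$ to each atom. It is {\em finitely variable} if each atom has finitely many discontinuities in every bounded interval. By scaling, we take the measure of intransitivity to be $1$.

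\begin{definition}
The operation {\bf bounded since} is computed by the rule
\[ t\Vdash\alpha\Si\beta\iff \exists s\in(t-1,t)\ [\,s\Vdash\beta\ \text{ and }\ \forall u\in(s,t)\ u\Vdash\alpha\,]. \]
For $\Si^\infty$ any $s<t$ is allowed. The operations $\Un$ and $\Un^\infty$ are the mirror images of $\Si$ and $\Si^\infty$. Finally, $t\Vdash\Nx\alpha$ iff $t-1\Vdash\alpha$.
\end{definition}

\begin{definition}\label{d:logics}
We extend Boolean logic by one of the sets of operations
\[ \{\Si\},\qquad \{\Si,\Un\},\qquad \{\Si,\Si^\infty\},\qquad \{\Si,\Un,\Si^\infty,\Un^\infty\}. \]
The first two languages are {\em bounded}. Each language gives two logics: the formulas true everywhere under all valuations, and those true everywhere under all finitely variable valuations.
\end{definition}

We abbreviate
\[ \Dm\alpha:=\top\Si\alpha,\qquad \Jb\alpha:=\alpha\Si\top,\qquad \alpha^+:=\neg\Dm\alpha\wedge\Jb\Dm\alpha . \]
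Thus $\Jb\alpha$ says that $\alpha$ holds just before now, and $\alpha^+$ holds at $t$ iff $\sup\{s<t: s\Vdash\alpha\}=t-1$. Since with a window of length $k$ is given by $\Si_1:=\Si$ and $\alpha\Si_{k+1}\beta:=\alpha\Si(\alpha\wedge(\alpha\Si_k\beta))$. We put $\Dm_k\alpha:=\top\Si_k\alpha$. The strict operation with an open window also defines the reflexive one with a closed window used in \cite{ry14}; for example, $\Dm\beta\vee\Jb(\neg\beta\Si\beta)$ says that $\beta$ occurs in $[t-1,t)$.

A {\em warp} is an increasing bijection $f$ of $\RR$ with $f(t+1)=f(t)+1$. Truth is invariant under warps. In particular, under a constant valuation every formula is constant. Under a finitely variable valuation every formula is finitely variable. The truth at $t$ of a bounded formula of temporal depth less than $d$ depends only on $(t-d,t+d)$.

\begin{theorem}[\cite{hr,lww}]\label{t:sat}
Satisfiability over $\RR$ of formulas with $\Si,\Un,\Si^\infty,\Un^\infty$ is decidable in polynomial space, for arbitrary and for finitely variable valuations.
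\end{theorem}

So all eight logics are decidable.

\section{Why the direction of time matters}

A {\em countermodel} of $\varphi/\psi$ is a valuation, of the class under consideration, that makes $\varphi$ true everywhere and $\psi$ false somewhere. A substitution that sees both past and future can inspect a whole countermodel before copying it. This makes the two-sided case easy. For the unbounded language we use the familiar argument with the universal modality (cf.\ \cite{ry07}).

\begin{lemma}\label{l:two}
In the language $\{\Si,\Un,\Si^\infty,\Un^\infty\}$, a rule $\varphi/\psi$ is not admissible iff it has a countermodel and some constant valuation satisfies $\varphi$. In the language $\{\Si,\Un\}$, it is not admissible iff it has a countermodel that agrees with a constant valuation outside a bounded interval.
\end{lemma}

\begin{proof}
Let $\sigma$ unify $\varphi$ but not $\psi$. The {\em image} of a valuation under $\sigma$ gives $x$ the truth set of $\sigma x$. The image of a valuation refuting $\sigma\psi$ is a countermodel, and the image of the everywhere false valuation is constant. In the bounded language we may first make all variables false outside a large bounded interval. This proves necessity.

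Conversely, let $o$ be the constant valuation, and let $o(x)\in\{\top,\bot\}$ be its value at $x$. We use $\sigma x:=(\theta\wedge x)\vee(\neg\theta\wedge o(x))$. In the unbounded language it suffices to let $\theta$ say that $\varphi$ holds everywhere.

In the bounded language, let the countermodel equal $o$ outside $(-m,m)$, and let $d$ exceed the depth of $\varphi$. Take a new variable $g$. There is a formula $\gamma$ that holds at $s$ iff
\begin{itemize}
\item $s$ is the only point of $g$ at distance less than $2m+4d$ from $s$, and
\item every point at distance less than $m+2d$ from $s$ satisfies $\varphi$, and either agrees with $o$ or is at distance less than $m$ from a point of $g$.
\end{itemize}
Let $\theta$ say that $\gamma$ holds at distance less than $m$. Within distance $m+2d$ of a point of $\gamma$, any valuation agrees with its image. So $\sigma\varphi$ holds at distance less than $m+d$ from such a point. Around every other point $t$ the image equals $o$ on $(t-d,t+d)$, and $\sigma\varphi$ holds again. Finally, the countermodel with $g$ true only at $0$ is its own image, so it refutes $\sigma\psi$. \qed
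\end{proof}

\begin{example}\label{e:zeno}
Over arbitrary valuations consider the rule
\[ \Jb\neg x\ \big/\ \Dm y\to\Dm(\neg x\Si y). \]
The premise says that $x$ never accumulates at a point from the left. The conclusion can fail only if $x$ accumulates at a point of $y$ from the right. The valuation $y=\{0\}$, $x=\{1/2,1/3,\dots\}$ is a countermodel, so the rule is not admissible when $\Un$ is present.

Without $\Un$ the rule {\em is} admissible, as we verify after Theorem~\ref{t:crit}. Informally, a substitution that has copied infinitely many points of $x$ cannot tell when to stop. It can be led to copy infinitely many more, which then accumulate from the left.
\end{example}

\section{Records, exits, admissible rules, the deciding algorithm}

Until Theorem~\ref{t:main} the language is $\{\Si\}$ (the {\em bounded case}) or $\{\Si,\Si^\infty\}$ (the {\em unbounded case}).

\subsection{Records}

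The next notion combines latest appearance records \cite{gh} with event-recording clocks \cite{afh2}. A {\em signal} is a word with domain $\RR$.

\begin{definition}
An {\em open} or {\em closed history} at $t$ is a map from $(-\infty,t)$ or $(-\infty,t]$, respectively, to a finite alphabet. The {\em date} of a letter occurring in it is the supremum of its occurrences. The letter and its date are {\em live} if the date exceeds $t-1$. The live dates $t_1<\dots<t_k=t$ determine the {\em arcs}
\[ (t-1,t_1),\ (t_1,t_2),\ \dots,\ (t_{k-1},t). \]
The {\em record} of the history lists the classes of letters with equal dates in chronological order. It also tells which classes are live, which letters occur at their own dates, and whether the history is open or closed. In the bounded case only live letters are recorded.
\end{definition}

There are finitely many records over a given alphabet. For a signal $w$, let $R_w(t)$ and $R_w[t]$ be the records of its open and closed histories at $t$. We treat letters and sets of letters as propositions, and use two facts.

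\smallskip
\noindent{\bf (R1)} {\em The record $R_w(t)$ determines the truth at $t$ of $X\Si Y$ for sets of letters $X,Y$, and in the unbounded case also that of $X\Si^\infty Y$. Conversely, for each $R$, the condition $R_w(t)=R$ is expressed by a formula.}

Indeed, let $u$ be the latest live date of a letter outside $X$, or $t-1$ if there is none. Then $X\Si Y$ holds iff some letter of $Y$ has date greater than $u$, or some live letter of $Y$ has date $u$ and occurs there. Conversely, $\Dm a$ says that $a$ is live. For live $a,b$, the formula $\neg a\Si a$ says that $a$ occurs at its date, and $\neg a\Si(b\wedge\neg a\wedge\Jb\neg a)$ says that the date of $a$ precedes that of $b$. The same works for $\Si^\infty$.

\smallskip
\noindent{\bf (R2)} {\em When a history is extended, the later records depend on it only through its record and its live dates. If two histories have the same record, a warp matches their live dates.}

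This is immediate from the definition.
\smallskip

We also need records at limits. For an open record $R$ and a nonempty set of letters $X$, let $R*X$ be obtained by deleting the letters of $X$ and appending $X$ as the last class. If $R$ has at least two live classes, let $R^-$ be obtained by letting the first of them cease to be live. Put
\[ R_w(t-):=R_w(s)*X, \]
where $X$ is the left limit set at $t$ and $s<t$ is sufficiently close to $t$. Define $R_w(t+)$ in the same way from the right limit set and $s>t$. Neither depends on the choice of $s$. All these are records of open histories: a class can be realized by mixing its letters densely just before its date.

Call $t$ an {\em expiry} of $w$ if some letter has date $t-1$ in the open history at $t$. Then $R_w(t)=R_w(t-)^-$ at expiries, and $R_w(t)=R_w(t-)$ elsewhere. We think of the last date of $R_w(t+)$ as lying just after $t$. Call $t$ a {\em jump} if the last arc of $R_w(t+)$ begins at $t$, that is, if some letter outside the right limit set has date $t$ in the closed history at $t$.

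\subsection{Exits and witnesses}

Fix a rule $\varphi/\psi$. As in the reduced normal forms of \cite{ry14}, we remove nested operations by naming subformulas. Let $A$ consist of the sets of subformulas of $\varphi\wedge\psi$ that respect the Boolean connectives and contain $\varphi$. A letter of $A$ is {\em bad} if it lacks $\psi$.

A signal $w$ over $A$ is {\em legal at $t$} if the temporal subformulas in $w(t)$ are exactly those whose truth clauses hold at $t$, with their arguments read from $w$. By (R1) this depends only on $R_w(t)$ and $w(t)$. By induction on subformulas, the everywhere legal signals correspond to the valuations that make $\varphi$ true everywhere.

Let $o$ be a letter whose constant signal is legal. The following notions are relative to $o$.

\begin{definition}
An {\em exit} from a history at $t$ is an extension to a signal that is legal at all new points and is constant on each component of $(t,\infty)$ minus a finite set of {\em breakpoints}. In the bounded case its final value must be $o$. The exit {\em avoids} an arc $I$ if no breakpoint lies in $I+\ZZ$.
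\end{definition}

\begin{lemma}\label{l:exit}
The existence of an exit avoiding specified arcs depends only on the record and on the positions of these arcs in it, and is decidable.
\end{lemma}

\begin{proof}
The first claim follows from (R2). The second is the region construction of \cite{ad}. Describe a stage of an exit by its record and by the relative order of its live dates and of the integer translates, within the last unit of time, of the ends of the specified arcs. There are finitely many descriptions.

A step appends either a single point, or a constant open interval inside which no date expires and no such translate is passed. The record is constant on such an interval. The next description depends only on the letter used and on whether the interval ends at the next expiry or translate, or earlier. The descriptions also show whether a step is legal and whether a breakpoint is permitted. So we have a computable finite graph, in which we must reach a description from which an allowed constant continuation stays legal forever. \qed
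\end{proof}

\begin{definition}
A {\em candidate} is a legal signal that contains a bad letter and is constant on a right half-line. In the bounded case it must equal $o$ outside a bounded interval. A candidate $w$ is a {\em witness} if the following hold.
\begin{description}
\item[(W1)] For every $t$, the records $R_w[t]$ and $R_w(t+)$ have exits.
\item[(W2)] For every expiry $e$, the record $R_w(e-)$ has an exit avoiding its first arc. For all $t<e$ sufficiently close to $e$, the records $R_w[t]$ and $R_w(t+)$ have exits avoiding their first arcs, and $R_w(t)^-$ and $R_w(t+)^-$ have exits.
\end{description}
Whenever $t$ is a jump, the exits required from $R_w(t+)$ and $R_w(t+)^-$ must avoid the last arc as well.
\end{definition}

Since $w$ is legal, an exit from its closed history at $t$ is also an exit from its open history. If it avoids the first arc of the former, it avoids the first arc of the latter.

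\begin{lemma}\label{l:nec}
If the rule is not admissible over arbitrary valuations, it has a witness for some $o$. If it is not admissible over finitely variable valuations, it has a finitely variable candidate for some $o$.
\end{lemma}

\begin{proof}
Let $\sigma$ unify $\varphi$ but not $\psi$. Take a valuation refuting $\sigma\psi$ at some point. Make all variables false after that point, and in the bounded case also in the remote past. Let $\hat w$ be the signal of truth values of all subformulas of $\sigma(\varphi\wedge\psi)$. It projects to a signal $w$ over $A$. Let $o$ be the letter obtained in this way from the everywhere false valuation. If all variables are eventually constant, so is every formula, by induction. Hence $w$ is a candidate. It is finitely variable if the valuation is, which proves the second claim.

Now let valuations be arbitrary. Call a history over the alphabet of $\hat w$ {\em coherent} if it obeys the truth clauses at all its points. We claim:
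\begin{quote}
$(*)$ The projection of a coherent history $\hat h$ at $t$ has an exit with breakpoints in the set $E$ of integer translates of the live dates of $\hat h$.
\end{quote}
Continue $\hat h$ by making all variables false. We show that each subformula is constant on every component $I$ of $(t,\infty)\setminus E$. Suppose this holds for $\alpha$ and $\beta$. At $x\in I$, the live dates of the signal formed by $\alpha,\beta$ are $x$ and points of $E$. Neither $x$ nor $x-1$ meets $E$ as $x$ runs through $I$, so the record of this signal is constant on $I$, and (R1) gives the induction step. The projection is legal because $\sigma$ unifies $\varphi$. It is eventually constant, with value $o$ in the bounded case. This proves $(*)$. Note that this exit avoids every arc containing no date of $\hat h$.

Call $(x,y)$ {\em quiet} if $x<y<x+1$ and the closed history of $\hat w$ at $x$ has no date in $(x-1,y-1)$. However this history is continued, nothing expires before $y$. Hence coherence of a continuation on $(x,y')$, with $y'\le y$, depends only on its order type.

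Let $(x,y)$ be quiet and $x\le t<t'\le y$. Let $X$ be the right limit set of $\hat w$ at $t$. Since there are finitely many records, we can choose $t<s_1<s_2<y$ such that only letters of $X$ occur in $(t,s_2]$, all of them occur in $(s_1,s_2]$, and $R_{\hat w}[s_1]=R_{\hat w}[s_2]$. Keep $\hat w$ on $(-\infty,t]$. On $(t,t')$ place a copy of $\hat w|(t,s_1]$ followed by infinitely many copies of $\hat w|(s_1,s_2]$. Each of the latter starts from the same record, so this {\em pumped} history is coherent. It has no date in $(t,t')$. If $t'<y$, its projection has record $R_w(t+)$, whose last arc is $(t,t')$ when $t$ is a jump. Thus $(*)$, applied to closed histories of $\hat w$ and to pumped histories with $x=t$, gives (W1).

Let $e$ be an expiry of $w$. If $x<e$ is close enough to $e$, then $(x,e)$ is quiet. Indeed, a letter of $\hat w$ occurring in $[e-1,e)$ then has date at least $e-1$, and the dates of the other letters do not depend on $x$. Let $t\in(x,e)$. Apply $(*)$ to the following coherent histories, listed with the records of their projections:
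\begin{itemize}
\item the closed history of $\hat w$ at $t$, giving $R_w[t]$;
\item the pumped history with $t'<e$, giving $R_w(t+)$;
\item the history obtained by compressing $\hat w|(x,e)$ onto $(x,t)$, giving $R_w(e-)$;
\item the history obtained by stretching $\hat w|(x,t)$ onto $(x,e)$, giving $R_w(t)^-$;
\item the pumped history with $t'=e$, giving $R_w(t+)^-$.
\end{itemize}
In the first three cases the first arc lies in $(x-1,e-1)$ and so contains no date. The pumped histories have no date in $(t,t')$. This gives (W2). \qed
\end{proof}

\subsection{From a witness to a substitution}

A formula can place breakpoints only at translates of dates. We therefore first add markers to a witness, to supply the dates that its exits need.

Let $B$ be a finite alphabet with a projection to $A$. A record over $B$ determines the projected record and the number of its own dates in each projected arc. Call it {\em safe} if, for a history with this record, the projected history has an exit whose breakpoints are integer translates of live dates of the history over $B$. By (R2) the choice of history does not matter.

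\begin{lemma}\label{l:mark}
Let $w$ be a witness or a finitely variable candidate. There is a signal $w_1$ over a finite alphabet $B$, projecting to $w$, such that all records $R_{w_1}[t]$, $R_{w_1}(t\pm)$ and, where defined, $R_{w_1}(t\pm)^-$ are safe. It is finitely variable if $w$ is, and in the bounded case it is constant on a left half-line.
\end{lemma}

\begin{proof}
There are finitely many records over $A$ and choices of arcs. Fix $K\ge1$ such that whenever an exit avoiding given arcs exists, there is one with at most $K$ breakpoints. A record over $B$ is then safe if its projection has an exit avoiding certain arcs and each other arc contains at least $K$ dates over $B$. Indeed, a warp fixing the projected dates moves the breakpoints to translates of dates over $B$.

Suppose first that $w$ is a witness. A {\em gap} of a letter is a maximal open interval in which it does not occur. A gap is {\em long} if its length is at least $1/2$. We place markers of finitely many kinds, using only gaps $(u,v)$ with $u$ finite.
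\begin{description}
\item[(M1)] Reserve $K+1$ kinds for each ordered pair of letters $a\ne b$. Let $(u,v)$ be a gap of $a$. If $b$ is not in the right limit set at $u$, put $K$ markers of different kinds in the gap, before every occurrence of $b$ in it. Otherwise take a sequence of occurrences of $b$ in the gap that decreases to $u$, and mark its members with the $K+1$ kinds cyclically.
\item[(M2)] For each long gap $(u,v)$ of a letter, choose $0<\varepsilon<1/4$ so that either $v-u<1-\varepsilon$, or $v-u\ge1$ and (W2) holds for $e=u+1$ and all $t\in(e-\varepsilon,e)$. Put $K+1$ markers of different kinds in $(u-\varepsilon,u)$. Each letter has two sets of kinds, used alternately for its successive long gaps. So these kinds do not recur before $v+1/4$.
\item[(M3)] Mark the multiples of $1/(2K+2)$ cyclically with $2K+2$ further kinds.
\end{description}
Let $w_1(t)$ consist of $w(t)$ and the kinds of the markers at $t$. The last marker of any kind stands at a date of $w_1$.

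In the bounded case, translate so that $w=o$ on $(-\infty,0)$, and use (M3) only on $[-1,\infty)$. Then $w_1$ is constant on $(-\infty,-1)$. For $t<0$ the constant exit has no breakpoints, so in this case only $t\ge0$ needs attention.

Let $R$ be $R_{w_1}(t)$, $R_{w_1}[t]$ or $R_{w_1}(t+)$. We count its dates in the arcs of its projection.

An arc other than the first runs from the date $u$ of some letter $a$ to the date of some letter $b$. If $u=t$, it is the last arc of $R_w(t+)$ at a jump. Otherwise $(u,t)$ is an initial part of a gap of $a$. In the first case of (M1), all $K$ markers lie in the arc. In the second case, the last $K+1$ markers have different kinds, and at least $K$ of them precede the date of $b$. For $t+$, apply this slightly after $t$; the markers of the gap do not accumulate at $t>u$. So the arc contains $K$ dates.

Let the first arc end at $u$. If $u>t-1/2$, it contains $K+1$ dates by (M3). Otherwise $u$ is the left end of a long gap containing $(u,t)$. If $t\le u+1-\varepsilon$, the arc contains $K+1$ dates by (M2). In the remaining case the gap is longer than $1-\varepsilon$, so $e=u+1$ is an expiry and (W2) applies to $t$. Call this case {\em tight}.

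Thus every arc for which we have not found enough dates is avoided by the exit from (W1) or (W2), and $R$ is safe.

Next let $R$ be $R_{w_1}(t)$ or $R_{w_1}(t+)$, and consider $R^-$. If the first projected arc contains a date of $R$, then $R^-$ has the same projection and loses one date from that arc. It is safe by the same count. Otherwise we are in the tight case, and $R^-$ projects to $R_w(t)^-$ or $R_w(t+)^-$. The arcs of this record are the remaining arcs, so $R^-$ is safe by (W2).

It remains to consider $R_{w_1}(t-)$ when $t$ is an expiry of $w_1$. If $t$ is not an expiry of $w$, this record has the same projection as $R_{w_1}(t)$ and one more date. If $t$ is an expiry of $w$, then (W2) gives an exit avoiding the first arc, and (M1) supplies $K$ dates in each other arc as before. In both cases the record is safe.

Finally, let $w$ be a finitely variable candidate. It has finitely many discontinuities in $[x,\infty)$, so the set $D_x$ of their integer translates is locally finite. For an expiry $e$, choose $\varepsilon$ so that $(e-\varepsilon,e)$ misses $D_{e-1}$ and contains no expiry. For $t$ in this interval,
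\[ R_w(t)=R_w(t+)=R_w(e-)\quad\text{and}\quad R_w(t)^-=R_w(e). \]
For every $t$ we also have $R_w(t+)=R_w(s)$ with $s$ slightly after $t$. Hence $w$ itself supplies all exits in (W1) and (W2), and the construction applies with these $\varepsilon$.

Only the infinite sequences of (M1) violate finite variability. Where such a sequence is prescribed, $w$ equals $b$ just after $u$. Choose $\eta>0$ with $(u,u+\eta]\cap D_u=\emptyset$, and use $K$ markers of different kinds in $(u,u+\eta)$ instead. The count can now fail only for a last arc beginning at $u$, at a point $t<u+\eta$. The exit $w$ avoids this arc too. This includes the exit from $R_w(t)^-=R_w(e)$ in the tight case, since then $(u,e)\subseteq(u,u+\eta]\cup(e-\varepsilon,e)$. \qed
\end{proof}

The next lemma lets a formula control the limits that an input can reach.

\begin{lemma}\label{l:col}
For $w_1$ as above, there is a signal $w_2$ over a finite set of colours, each colour $c$ carrying a letter $\pi(c)\in B$ and an open record $\rho(c)$, with the following properties.
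\begin{description}
\item[(C1)] $R_{\pi w_2}(t)=\rho(w_2(t))$ for all $t$, and some colour of $w_2$ projects to a bad letter.
\item[(C2)] Each pair $(\pi(c),\rho(c))$ equals $(w_1(t),R_{w_1}(t))$ for some $t$.
\item[(C3)] Let $X$ be a nonempty set of colours such that, for all $c,c'\in X$, the formula $c'\wedge(X\Si c)$ holds somewhere in $w_2$. Then for each $c\in X$ the record $\rho(c)*\pi(X)$ is one of the records $R_{w_1}(t\pm)$.
\end{description}
The signal $w_2$ is finitely variable if $w_1$ is. In the bounded case, one colour, called {\em blank}, occupies exactly an open left half-line.
\end{lemma}

\begin{proof}
Label each $t$ by $(w_1(t),R_{w_1}(t))$. Let $G$ consist of the multiples of $1/4$, the finite ends of long gaps of letters of $B$, and the expiries of $w_1$. The number of points of $G$ in a closed unit interval is bounded by some $m$. Enumerate $G$ in order, and colour each point by its label and its index modulo $m$. Points of $G$ with equal colours are then more than $1$ apart.

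The components of $\RR\setminus G$ are {\em cells}. In the bounded case we omit from $G$ the points below $-1$, and give the constant cell $(-\infty,-1)$ the blank colour.

Fix a sufficiently large $k$, as specified below. The labelled words on the other cells fall into finitely many classes of equivalence for first-order sentences of quantifier rank $k$. By Theorem~\ref{t:ll}, choose a regular representative of each class. If $w_1$ is finitely variable, choose one of the cell words itself, which is a finite concatenation of constant words. Colour the representatives by their leaves, using disjoint sets of colours, and replace the word on each cell by its coloured representative. This defines $w_2$, and $(\pi(c),\rho(c))$ is the label carried by $c$.

For large $k$ the replacement preserves, in each cell, the set of labels and the limit sets, both at inner points and at each end. It also preserves the order of the suprema of letters and whether these are attained. This gives (C2) and the second half of (C1).

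We compare the records of $w_1$ and $\pi w_2$. A long gap of $w_1$ is a union of cells and points of $G$, and its finite ends remain in the closure of the occurrences of its letter. So it is a gap of $\pi w_2$. Conversely, suppose a letter is absent from $(t-1,t)$ in $\pi w_2$. In $w_1$ it is then absent from this interval, except possibly in two short cells at its ends. The rest lies in a long gap of $w_1$, which is a gap of $\pi w_2$ and so contains $(t-1,t)$. Hence the same letters are live at $t$ in both signals. By the choice of $G$, this set of letters is constant on each cell.

It follows that the two signals have the same records at points of $G$. In a cell $(g,g')$, the record at $t$ is determined by the closed record at $g$, the set of live letters, and first-order properties of the word on $(g,t)$. So the statement that every label in the cell shows the actual record is one of finitely many first-order sentences. Take $k$ at least as large as their ranks. This gives (C1).

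Let $X$ be as in (C3). Taking $c=c'$ shows that $X$ contains no colour of a point of $G$. Each formula $c'\wedge(X\Si c)$ is therefore witnessed within one cell. So either $X$ consists of the blank colour, or it belongs to one representative and Lemma~\ref{l:leaf} applies. In both cases the labels of $X$ form a left or right limit set of the labelled signal $w_1$ at some real $t$. The label of any $c\in X$ occurs arbitrarily close to $t$ on that side. Hence $\rho(c)*\pi(X)=R_{w_1}(t\pm)$. \qed
\end{proof}

\begin{lemma}\label{l:suf}
A rule with a witness is not admissible over arbitrary valuations. A rule with a finitely variable candidate is not admissible over finitely variable valuations.
\end{lemma}

\begin{proof}
Take $w_1$ and $w_2$ as above. Encode colours by new variables, so that every valuation gives a signal $v$ of colours and every such signal arises. We define by formulas an output signal over $A$ that is legal for every $v$ and contains a bad letter for $v=w_2$. If $\theta_a$ defines the output letter $a$, then $\sigma x:=\bigvee\{\theta_a: x\in a\}$ unifies $\varphi$ but not $\psi$.

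\smallskip
{\em Sessions.} Let $\chi$ be the formula saying that
\begin{itemize}
\item the present record of $\pi v$ is $\rho(c)$, where $c$ is the present colour, and
\item every formula $c'\wedge(X\Si c)$ that is false throughout $w_2$ is false now.
\end{itemize}
By (C1), $\chi$ holds everywhere in $w_2$. In the unbounded case put $\fm{ok}:=\chi\wedge\neg(\top\Si^\infty\neg\chi)$. In the bounded case put
\[ \fm{go}:=\neg\fm{blank}\wedge\neg\Dm_\ell\neg\fm{blank},\qquad
   \fm{ok}:=\chi\wedge\big(\fm{go}\vee(\chi\Si_T(\fm{go}\wedge\chi))\big). \]
Here $T$ is so large that $w_2$ shows a bad letter less than $T$ units after its first non-blank point, and $\ell>T$ is chosen below.

A {\em session} is a maximal interval on which $\fm{ok}$ holds. In the unbounded case there is at most one, and it is an initial segment of $\RR$. In the bounded case sessions have length at most $T$, and they begin at points of $\fm{go}$, which are at least $\ell$ apart.

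\smallskip
{\em Every session that ends does so with a safe record.} Let it end at $\delta$. If it contains $\delta$, then $\chi$ and (C2) show that $R_{\pi v}[\delta]$ is some $R_{w_1}[t]$. Otherwise let $X$ be the left limit set of $v$ at $\delta$. For all $c,c'\in X$, the formula $c'\wedge(X\Si c)$ holds at points of the session, and hence somewhere in $w_2$. By $\chi$ we have $R_{\pi v}(\delta-)=\rho(c)*\pi(X)$ for $c\in X$. So by (C3), $R_{\pi v}(\delta)$ is some $R_{w_1}(t\pm)$ or $R_{w_1}(t\pm)^-$. All these records are safe.

\smallskip
{\em The output.} Fix for each safe record an exit as in the definition of safety. Its breakpoints have the form $(\text{date of }b)+j$, with $b\in B$ live and $j\ge1$. By (R2) the same description works for all histories with that record. Choose $M\ge2$ so that always $j\le M-2$, and take $\ell>T+3M$.

During a session, output the projection of $v$ to $A$. After it, output the chosen exit, up to time $\delta+M$ in the bounded case and forever in the unbounded case. At all other points output $o$.

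In the bounded case, both the output and the projection of $v$ equal $o$ during the unit before a session. So in both cases they have the same records during a session and at its end. The output is therefore legal in sessions by $\chi$ and (C2), and after them by the definition of an exit. At any remaining point it has the letter and the record of the constant signal $o$. For $v=w_2$ a session contains a bad letter.

\smallskip
{\em Definability.} Consider the bounded case. The exit is used exactly where $\fm{post}:=\neg\fm{ok}\wedge\Dm_M\fm{ok}$ holds. There the formula $\neg\fm{ok}\Si_M(\fm{ok}\wedge c)$ says that the session had a last point of colour $c$, which determines its final record. If it had no last point, then $\delta$ is defined by $\neg\fm{ok}\wedge\Jb\fm{ok}$. The record at $\delta$ is defined by (R1) and is recalled later with $\Dm_M$. Now put
\[ \tau_{b,1}:=\fm{post}\wedge(b\wedge\neg\fm{post})^+,\qquad \tau_{b,j+1}:=\tau_{b,j}^{\,+}. \]
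If $b$ is live at the end of the session with date $u$, then during the exit $\tau_{b,j}$ holds exactly at $u+j$, and $\Dm_M\tau_{b,j}$ holds exactly after $u+j$. The choice of $\ell$ excludes interference from earlier sessions. The output letter is a Boolean combination of these formulas. In the unbounded case use $\Si^\infty$ in place of $\Si_M$, also inside $\Dm_M$. \qed
\end{proof}

\subsection{The algorithm}

Lemmas~\ref{l:nec} and~\ref{l:suf} give the criterion.

\begin{theorem}\label{t:crit}
In the languages $\{\Si\}$ and $\{\Si,\Si^\infty\}$, a rule without coefficients is not admissible over arbitrary valuations iff it has a witness for some $o$. It is not admissible over finitely variable valuations iff it has a finitely variable candidate for some $o$.
\end{theorem}

In Example~\ref{e:zeno}, any candidate $w$ has a point $u$ at which $x$ accumulates from the right. The last class of $R_w(u+)$ then has a letter containing $x$. The premise $\Jb\neg x$ fails at the end of any history with this record, so there is no exit. Thus there is no witness, and the rule is admissible.

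\begin{theorem}\label{t:main}
In each of the eight logics of Definition~\ref{d:logics}, admissibility of rules without coefficients is decidable. If the language contains $\Un$, or the valuations are finitely variable, it is decidable in polynomial space.
\end{theorem}

\begin{proof}
The conditions of Lemma~\ref{l:two}, and the existence of a finitely variable candidate, are satisfiability questions of polynomial size for formulas with $\Si,\Un,\Si^\infty,\Un^\infty$. Indeed, the unbounded operations express ``everywhere'', ``on a left half-line'' and ``on a right half-line''. So Theorem~\ref{t:sat} applies.

For the two remaining logics, run through the possible letters $o$. By Lemma~\ref{l:exit}, compute which records have exits avoiding which arcs. Introduce an atom for each letter of $A$. The record $R_w(t)$ is definable by (R1). A letter $a$ is in the left or right limit set iff $\neg(\neg a\Si\top)$ or $\neg(\neg a\Un\top)$ holds, respectively. The record $R_w(t)$, the letter $w(t)$ and the right limit set determine $R_w[t]$, $R_w(t+)$ and whether $t$ is a jump. Expiries are defined by $\bigvee_a a^+$. The operation $\Jb$ expresses ``at all sufficiently close earlier points'', and so it also defines $R_w(t-)$. Hence we can write down a formula saying that $w$ is a witness, and test it by Theorem~\ref{t:sat}. \qed
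\end{proof}

\section{Rules with coefficients}

We reduce the halting problem for two-counter machines \cite{min}. Two known ideas are used. A budget counter exposes losses in an unreliable counter machine (cf.\ Mayr \cite{mayr}). Also, a definable operator has no discontinuities other than those its input provides (cf.\ \cite{rf} for the case without metric).

Let $\cal M$ have counters $a_1,a_2$, initially zero. We may assume that no instruction leads from a state to itself, and that $\cal M$ empties its counters before halting. Add counters $b,c$, states $\fm{idle},\fm{wait}_1,\fm{wait}_2$, and transitions
\[ \fm{idle}\to\fm{idle},\quad \fm{idle}\to\fm{wait}_1,\quad \fm{wait}_1\rightleftarrows\fm{wait}_2,\quad
   \fm{wait}_2\to q_{\rm init},\quad q_{\rm halt}\to\fm{idle}. \]
Each transition applies one of the operations {\em keep, inc, dec, zero} to each counter, with {\em keep} as the default. A successful zero test of $\cal M$ becomes {\em zero}. An increment of $a_i$ is accompanied by a decrement of $b$, and a decrement by an increment of $b$. Transitions into $\fm{idle}$ apply {\em zero} to $a_1,a_2,c$. All others apply {\em inc} to $c$.

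The coefficients are $r,p,z$. A {\em round} is an open interval of length $1$ between consecutive points of $r$. The formula
\[ \Yb\theta:=\neg\Dm r\wedge\Jb(\neg r\Si(r\wedge\theta)) \]
holds at $t$ iff $r\wedge\theta$ holds at $t-1$ and $r$ does not occur in $(t-1,t)$. We encode states by variables, so that exactly one state formula $s_q$ holds at each point. The state of a round is read at its left end.

Each counter $x\in\{a_1,a_2,b,c\}$ is also a variable. Put
\begin{align*}
\fm{unit}_x&:=p\wedge\neg r\wedge x\wedge((p\to x)\Si r),\\
\fm{ptr}_x&:=p\wedge\neg r\wedge\neg x\wedge((p\to x)\Si r),\\
\fm{late}_x&:=\fm{unit}_x\wedge\neg\Dm\fm{ptr}_x .
\end{align*}
The {\em units} of $x$ form an initial segment of the points of $p$ in a round. The next point of $p$, if there is one, is the {\em pointer}. A unit is late unless it comes less than one unit of time after the previous pointer. The following formulas are read at the right end of a round, and $y$ is one more variable:
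\begin{align*}
\fm{Full}_x&:=\neg\Dm\fm{ptr}_x, & \fm{Keep}_x&:=\Yb\fm{Full}_x\vee\neg\Dm\fm{late}_x,\\
\fm{Zero}_x&:=\neg\Dm\fm{unit}_x, & \fm{Inc}_x&:=\neg\Dm(\fm{late}_x\wedge(\neg r\Si\fm{late}_x)),\\
\fm{Alarm}&:=\Dm(y\wedge\neg p\wedge\Jb\neg y), & \fm{Dec}_x&:=\Dm(\fm{ptr}_x\wedge\Dm\fm{ptr}_x).
\end{align*}
For a transition $q\to q'$, form the conjunction of $\Yb\Yb s_q$, $\Yb s_{q'}$ and the formulas for its four operations. Add the conjunct $\Yb z$ if the transition is $\fm{idle}\to\fm{wait}_1$, and $\neg\Yb z$ otherwise. Let $\fm{Step}$ be the disjunction of these conjunctions and of the {\em restart} formula $\Yb z\wedge\neg\Yb\Yb s_{\fm{idle}}$. Finally, let $\varphi_{\cal M}$ be
\[ (r\wedge\Yb\Yb\top\wedge\neg\fm{Alarm})\to
   \big(\fm{Inc}_c\wedge(\Yb\fm{Alarm}\vee\fm{Full}_c\vee\Yb\fm{Full}_c\vee\fm{Step})\big). \]

\begin{lemma}\label{l:halt}
If $\cal M$ halts, there is a substitution $\sigma$ using only $\Si$ such that $\sigma\varphi_{\cal M}$ holds everywhere under every valuation.
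\end{lemma}

\begin{proof}
Let $K\ge1$ bound $a_1+a_2$ in the halting run. Fix an exact run $\gamma_0,\gamma_1,\dots,\gamma_l=\gamma_0$ of the extended machine as follows. It starts in $\fm{idle}$ with $b=K$ and the other counters zero. It leaves $\fm{idle}$ at once, spends at least $K$ steps in the waiting states, and then simulates $\cal M$. For $j<l$, the value of $c$ in $\gamma_j$ is $j$. All values are less than $l$.

Put $P_0:=r$ and $P_{i+1}:=p\wedge\neg r\wedge((\neg p\wedge\neg r)\Si P_i)$. In a round, $P_i$ defines the $i$-th point of $p$, if there is one. Let
\[ \sigma y:=P_1^+\vee\dots\vee P_l^+ . \]
Its truth set is locally finite. Define
\[ C_1:=z,\qquad C_{j+1}:=\neg z\wedge\Yb C_j\wedge\neg\sigma\fm{Alarm}\wedge\Dm P_{j+1}\quad(1\le j\le l-2), \]
and let $C_0$ say that none of these holds. Exactly one $C_j$ holds at each point, and it assigns $\gamma_j$ to the round beginning there. Let $\sigma s_q$ be the disjunction of the $C_j$ for which $\gamma_j$ has state $q$. For a counter $x$ let
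\[ \sigma x:=\bigvee_{j<l}\ \bigvee_{1\le i\le\gamma_j(x)}\big(P_i\wedge(\neg r\Si(r\wedge C_j))\big). \]
In a round where $x$ is assigned the value $v$, its units are those of the first $v$ points of $p$ that exist. Its pointer is the $(v+1)$-th point, if that exists.

Consider two consecutive rounds with no alarm in the second. Write $u_i$ and $u_i'$ for their $i$-th points, and $u_0,u_0'$ for their left ends. Then
\begin{equation}\label{e:mono}
u_i'\le u_i+1\quad\text{whenever $i\le l$ and both points exist.}
\end{equation}
Otherwise, for the least offending $i$ we have $u'_{i-1}<u_i+1<u_i'$. At $u_i+1$ the coefficient $p$ is false and $P_i^+$ is true, which is an alarm.

Suppose $x$ is assigned the values $v,v'$ in the two rounds and has a pointer in the first. By (\ref{e:mono}), none of its first $v$ new units is late. So $v'\le v+1$ gives $\fm{Inc}_x$. If $v'=v-1$ and the new pointer exists, then $u'_v<u_{v+1}+1$ gives $\fm{Dec}_x$. With or without pointers, $v'=v$ gives $\fm{Keep}_x$, and $v'=0$ gives $\fm{Zero}_x$.

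Let the rounds be assigned $\gamma_j$ and $\gamma_{j'}$. Either $j'\le1$, so that $c$ has at most one new unit, or $j'=j+1$ and $c$ has a pointer in the first round. In both cases $\fm{Inc}_c$ holds.

Assume also that there is no alarm in the first round and that $c$ has pointers in both. If $z$ holds between the rounds, then $j'=1$, and we have a restart or the transition $\fm{idle}\to\fm{wait}_1$. If it does not, then $j=j'=0$, or $j\ge1$ and $j'\equiv j+1\pmod l$. So apart from restarts we have an exact transition. It increments or decrements $a_1,a_2,b$ only when $j\ge K$. Then both rounds have a $(K+1)$-th point, and these counters have pointers in both. Hence $\fm{Step}$ holds. \qed
\end{proof}

\begin{lemma}\label{l:sound}
Let $\sigma$ use any of $\Si,\Un,\Si^\infty,\Un^\infty,\Nx$. If $\sigma\varphi_{\cal M}$ holds everywhere under every finitely variable valuation, then $\cal M$ halts.
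\end{lemma}

\begin{proof}
For positive integers $m,n$, interpret $r,p,z$ by $\ZZ$, $\frac1n\ZZ$ and $m\ZZ$, and make all other atoms false. By invariance under warps, every formula has period $m$ and is constant between consecutive points of $p$. In particular there are no alarms.

For every formula there is a number $d$, independent of $m$ and $n$, such that it has equal values at $t$ and $t+1$ whenever $t$ is at distance more than $d$ from $m\ZZ$. This holds for atoms with $d=1$, and each operation increases $d$ by at most $1$. That is clear for the bounded operations and $\Nx$. For $\alpha\Si^\infty\beta$, if $\beta$ occurs or $\alpha$ fails in $[t-1,t)$, then the values at $t$ and $t+1$ are decided in the same way within $[t-1,t)$ and $[t,t+1)$. Otherwise $\alpha\wedge\neg\beta$ holds throughout $[t,t+1)$, and the values again agree. The case of $\Un^\infty$ is symmetric.

Take an integer $d$ that works for all substituted formulas, and put $m=2d+10$ and $n=m+3$. In the image valuation, let the value of a counter in a round be its number of units. It is at most $n-1$, and equality means $\fm{Full}$. For the values $v,v'$ in consecutive rounds, the formulas $\fm{Keep},\fm{Inc},\fm{Dec},\fm{Zero}$ imply, respectively,
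\begin{equation}\label{e:lossy}
v'\le v,\qquad v'\le v+1,\qquad v'\le v-1,\qquad v'=0 .
\end{equation}
Moreover, if $v=n-1$, then all new units are late, and $\fm{Inc}$ implies $v'\le1$.

The formula $\fm{Inc}_c$ holds at every integer. Midway between two points of $z$ there are two consecutive rounds with the same state and values. By the last remark $c$ is not full in them, so $\fm{Step}$ holds for them. The only loop is $\fm{idle}\to\fm{idle}$. Hence the state is $\fm{idle}$ and $a_1=a_2=c=0$ there.

This recurs every $m$ rounds. So always $c\le m<n-1$, and $\fm{Step}$ holds at every integer. The state stays $\fm{idle}$ from the middle of a period until the next point of $z$, so there are no restarts. Thus all consecutive rounds are related by transitions.

By (\ref{e:lossy}) the sum $a_1+a_2+b$ never increases. It is periodic, and hence constant. Therefore all operations on these three counters are exact, and {\em zero} is applied to them only at the value $0$. At a point of $z$ the machine leaves $\fm{idle}$ with $a_1=a_2=0$, and it returns within $m$ rounds. It can do so only through a halting run of $\cal M$. \qed
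\end{proof}

The rule $\varphi/\bot$ is admissible iff $\varphi$ is not unifiable. In a decidable logic, unifiability and non-admissibility are recursively enumerable. So Lemmas~\ref{l:halt} and~\ref{l:sound} give the following.

\begin{theorem}\label{t:coef}
In each of the eight logics of Definition~\ref{d:logics}, unifiability with coefficients is $\Sigma^0_1$-complete and admissibility with coefficients is $\Pi^0_1$-complete. This holds already for formulas with three coefficients whose only temporal operation is $\Si$.
\end{theorem}

\section{The operation Next}

The discrete language of \cite{ry14} contains Next. The decidability in Theorem~\ref{t:main} does not extend to its continuous counterpart $\Nx$. We use the standard encoding of counters by exact copying (cf.\ \cite{ah,afh}).

\begin{theorem}\label{t:next}
In the languages $\{\Si,\Nx\}$ and $\{\Si,\Un,\Nx\}$, over arbitrary or finitely variable valuations, the logic is decidable, but admissibility of rules without coefficients is undecidable.
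\end{theorem}

\begin{proof}
Decidability follows by the stacking method of \cite{orw}. A formula sees only a bounded interval. Cutting this interval into unit pieces and superposing them turns the formula into a first-order sentence about $([0,1),<)$ with unary predicates. Satisfiability of such sentences is decidable \cite{bg}, and finite variability is expressible in them.

For a two-counter machine $\cal M$ take variables $s_q$ for the states and $x_1,x_2$ for the counters. Put $r:=\bigvee_q s_q$ and $d_i:=\neg(x_i\leftrightarrow\Nx x_i)$. The value of counter $i$ at a point $t$ of $r$ is the number of points of $x_i$ in $(t-1,t)$. For a transition, let $O_i$ be
\begin{itemize}
\item $\neg\Dm d_i$ if counter $i$ is not involved;
\item $\neg\Dm d_i\wedge\neg\Dm x_i$ for a successful zero test;
\item $\neg d_i\Si(d_i\wedge x_i\wedge(\neg d_i\Si r))$ for an increment;
\item $\neg d_i\Si(d_i\wedge\neg x_i\wedge(\neg d_i\Si r))$ for a decrement.
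\end{itemize}
Let $I_q$ be $\neg\Dm(x_1\vee x_2)$ for the initial state and $\bot$ for the others. Let $\varphi$ be the conjunction of $r\to\neg\Dm r$ and the formulas
\[ s_{q'}\to\Big(I_{q'}\vee\bigvee_{q\to q'}(\Nx s_q\wedge O_1\wedge O_2)\Big). \]
We show that $\varphi/\neg s_{q_{\rm halt}}$ is not admissible iff $\cal M$ halts.

If the rule is not admissible, then as in Lemma~\ref{l:two} it has a countermodel that is constant on a left half-line. There $r$ is false. Going back in unit steps from the halting state, we must therefore reach the initial state with empty counters. Each step forward copies the sets $x_i$ exactly, apart from the one point that its instruction adds or removes. So $\cal M$ halts.

Conversely, a halting run of length $l$ gives a countermodel in which the variables are true only at points $j+i/n$ with $0\le j\le l$ and $0\le i<n$, for some $n\ge2$. Take new variables $g,p$ and a large integer $\ell$, and put
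\[ G_0:=g\wedge\neg\Dm_\ell g,\qquad G_{i+1}:=p\wedge(\neg p\Si G_i),\qquad \fm{ready}:=\Nx G_0\wedge\Dm G_{n-1}, \]
\[ \sigma x:=\Dm_{l+3}\fm{ready}\wedge\bigvee\{\Nx^{j+2}G_i:\ x\text{ is true at }j+i/n\}. \]
Points $s$ of $G_0$ are at least $\ell$ apart. The formula $\fm{ready}$ holds at $s+1$ iff the first $n-1$ points of $p$ after $s$ exist and lie in $(s,s+1)$. For large $\ell$, the image of any valuation therefore consists of widely separated warped copies of the countermodel, with all variables false between them. So $\sigma$ unifies $\varphi$. A valuation with one point of $g$ and $n-1$ suitable points of $p$ produces such a copy, and refutes the conclusion. \qed
\end{proof}

\section{Applications: knowledge and real-time specifications}

In \cite{ry14}, parameterized knowledge $K_\psi\varphi$ means that $\varphi$ has held since a remembered occurrence of $\psi$. In continuous time this is $\varphi\Si\psi$. So Theorem~\ref{t:main} decides which rules preserve the laws of such knowledge. If coefficients stand for observed facts and variables for notions that an agent is to define from them, Theorem~\ref{t:coef} says that the existence of definitions meeting a given requirement is undecidable.

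The operations of MITL, with non-singular intervals and integer or infinite endpoints, are interdefinable with $\Un$ and $\Un^\infty$, and likewise for the past \cite{hrs,hr}. Admissibility and unifiability are unchanged by such translations and by reversal of time.

\begin{corollary}
For MITL with integer endpoints over finitely variable signals on $\RR$, with or without past operations, admissibility without coefficients is decidable. Unifiability and admissibility with coefficients are undecidable.
\end{corollary}

\section{Open problems}

We have not determined the exact complexity of admissibility for the two logics directed only to the past with arbitrary valuations. It would also be interesting to find bases for their admissible rules; Example~\ref{e:zeno} shows one kind of rule that a basis must account for. Theorem~\ref{t:coef} uses three coefficients, and we do not know the least number that suffices. Finally, our proofs use a uniform open window and strict Since. The weaker language with only a closed window, and continuous time with an arbitrary monotone bound on memory, remain to be studied.

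\end{document}
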